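# A Short Proof of a Corrected Regret Bound for Distributed Multi-Armed Bandit with Homogeneous Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper revisits Dist-UCB, the algorithm of Zhu, Sandhu and Liu for $N$ agents that play a common $M$-armed bandit over a connected graph. Their main theorem cannot be proved as stated, because it is false. On a complete graph with two arms, all agents can abandon the best arm for a time exponential in $N$. The theorem becomes true when its horizon-independent constant is enlarged, and a short, self-contained proof of this version is given. The algorithm, the confidence radius and the coefficient of $\log T$ are unchanged, and the published inequality is recovered exactly for all sufficiently large $T$. The proof consists of two deterministic estimates and Hoeffding's inequality.**

## I. Introduction

In a stochastic multi-armed bandit, a player repeatedly chooses among arms with unknown mean rewards and tries to do nearly as well as the best arm. Lai and Robbins [1] showed that the optimal regret grows logarithmically with the horizon $T$. The UCB1 algorithm [2] attains this order with an elementary finite-time proof.

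Several works extend UCB1 to networks. In [3] and [4], agents run consensus on reward totals and pull counts, and [4] obtains a graph-independent coefficient of $\log T$. The Dist-UCB algorithm of Zhu, Sandhu and Liu [5] instead runs consensus on local sample means and forces lagging agents to catch up. Close variants are studied in [6] and [7].

Our subject is the main theorem of [5]. It is derived there from four lemmas and a bound on the sub-Gaussian variance proxy of the consensus estimate, all stated without proof. Detailed arguments for the variants appear in [6], [7]. The difficulty is that the estimate is a weighted sum of rewards whose weights depend on those same rewards.

We show that the theorem is false as stated, and we prove it with one constant changed. The proof avoids random weights altogether. On every sample path, an agent that has pulled an arm $n$ times holds an estimate within $O(1/n)$ of the plain average of the first $n$ rewards of all $N$ agents. The UCB1 argument then applies to the largest pull count in the network, which forced pulls never increase.

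Several ingredients come from earlier work. The final counting argument is that of [2]. Bounds on the spread of pull counts appear in [5]–[7], and the proofs in [6], [7] already use the fact that all agents make equally many pulls. We replace their argument by contradiction with a one-step induction. Unrolling a consensus recursion is standard [4]. A confidence radius with a separate consensus term, as in Theorem 3 below, is used for example in [8]. The counterexample exploits the known negative bias of adaptively collected sample means [9], [10].

## II. Problem Formulation

The agents $[N]=\{1,\dots,N\}$ are the vertices of a simple, undirected, connected graph $\mathbb G$, and $\mathcal N_i$ is the set of neighbors of agent $i$. Every agent pulls each arm in $[M]$ once at time $0$, and then one arm at each time $t\ge1$.

Let $Y_{i,k}(s)\in[0,1]$ be the reward of the $s$th pull of arm $k$ by agent $i$. It is defined for all $s\ge 1$, whether or not that pull takes place, as in the usual reward-stack model [11, Sec. 4.6]. These variables are independent, an assumption left implicit in [5], and $\mathbf E\,Y_{i,k}(s)=\mu_k$. Their distributions may differ between agents.

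Arm $1$ is optimal, and $\Delta_k=\mu_1-\mu_k$. Let $n_{i,k}(t)$ count the pulls of arm $k$ by agent $i$ at times $0,\dots,t$. The regret of agent $i$ over times $1,\dots,T$ is

$$R_i(T)=\sum_{k:\Delta_k>0}\Delta_k\,\mathbf E\,[n_{i,k}(T)-1].\tag{1}$$

## III. Algorithm

Let $W$ be the Metropolis matrix of $\mathbb G$ [12]. Thus $w_{ij}=1/(1+\max\{|\mathcal N_i|,|\mathcal N_j|\})$ on edges, the other off-diagonal entries vanish, and every row sums to one. Let $\rho_2<1$ be the second largest absolute value of an eigenvalue of $W$, with $\rho_2=0$ if $N=1$.

Write $\tilde X_{i,k}(t)$ for the average of $Y_{i,k}(1),\dots,Y_{i,k}(n_{i,k}(t))$. Dist-UCB starts from $\vartheta_{i,k}(0)=\tilde X_{i,k}(0)$ and $\tilde n_{i,k}(0)=1$, and it updates

$$\vartheta_{i,k}(t+1)=\sum_{j}w_{ij}\vartheta_{j,k}(t)+\tilde X_{i,k}(t+1)-\tilde X_{i,k}(t),\tag{2}$$

$$\tilde n_{i,k}(t+1)=\max\{n_{i,k}(t),\ \tilde n_{j,k}(t),\ j\in\mathcal N_i\}.\tag{3}$$

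The pull of agent $i$ at time $t+1$ depends on the set

$$\mathcal A_i(t)=\{k: n_{i,k}(t)\le \tilde n_{i,k}(t+1)-N\}.$$

- If $\mathcal A_i(t)$ is empty, the agent pulls an arm maximizing the index $\vartheta_{i,k}(t)+C_{i,k}(t)$, with ties broken arbitrarily.
- Otherwise it is forced to pull a random arm in $\mathcal A_i(t)$.

The confidence radius is

$$C_{i,k}(t)=c\,\sqrt{\frac{2\log t}{N\,n_{i,k}(t)}}.\tag{4}$$

We set $C_{i,k}(0)=0$. All counts are equal at time $0$, so any common finite value gives the same first decision.

Theorem 1 of [5] takes $c=1+2\rho_2$ and asserts that

$$R_i(T)\le\sum_{k:\Delta_k>0}\left(\max\left\{K,\ \frac{8c^2\log T}{N\Delta_k^2}\right\}+\frac{2\pi^2}{3}\right)\Delta_k\tag{5}$$

with $K=\max\{L,(3M+1)N\}$. Here $L$ is the least value from which on $3\rho_2^{t/N}\le\rho_2/(2Nt)$ holds, and $L=0$ when $\rho_2=0$. Our main result is the same inequality with a larger $K$.

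**Theorem 1:** *For Dist-UCB with radius (4) and any $c\ge1$, inequality (5) holds for every agent $i$ and every $T\ge1$ with*

$$K=\left\lceil\exp\frac{288MN^3}{(1-\rho_2)^4}\right\rceil .$$

Once $\log T\ge NK/8$, the logarithmic term attains each maximum in (5), so the published inequality holds exactly as stated. The choice $c=3$ gives the same correction of [5, Theorem 2]. The choice $c=1$ shows that the factor $(1+2\rho_2)^2$ can be dropped and that the agents need not know $\rho_2$.

The constant $K$ is very large and has not been optimized. The next theorem shows that it must be at least exponential in $N$.

**Theorem 2:** *Let $\mathbb G$ be complete, $N\ge6$ and $M=2$. Let arm 1 give Bernoulli$(1/2)$ rewards and arm 2 give the constant reward $0.49$. If $c>0$ and $5\le T\le\exp(N/(180000c^2))$, then Dist-UCB with radius (4) satisfies, for every agent $i$,*

$$R_i(T)\ge\left(1-14e^{-N/45000}\right)\frac{T-5}{100}.$$

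In this instance $\rho_2=L=0$. For $N=10^8$, $T=10^9$ and $c\in\{1,3\}$, the regret exceeds $10^7-1$, while the published bound is below $7\cdot10^6+1$. Hence Theorems 1 and 2 of [5] are false. Moreover, for $c=1$ and $T=\lfloor e^{N/180000}\rfloor$, the logarithmic term in (5) is below $1$. Any $K$ that makes (5) valid for all $T$ in this instance is therefore at least $(1-o(1))e^{N/180000}$.

If the radius may be changed, the same proof gives a polynomial constant. Put

$$H=\frac{2\sqrt N}{(1-\rho_2)^2},\qquad b(n)=\min\left\{1,\frac{2MN}{n}\right\},\qquad D(t,n)=\sqrt{\frac{3\log t}{2Nn}}+Hb(n).$$

**Theorem 3:** *For Dist-UCB with $C_{i,k}(t)=D(t,n_{i,k}(t))$ at times $t\ge 1$, every agent $i$ and every $T\ge1$ satisfy*

$$R_i(T)\le\sum_{k:\Delta_k>0}\left(\max\left\{\frac{32MNH}{\Delta_k},\ \frac{8\log T}{N\Delta_k^2}\right\}+\frac{2\pi^2}{3}\right)\Delta_k .$$

## IV. Analysis

### A. Standard Facts

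*Property 1 (Hoeffding [13]):* If $Z$ is the average of $q$ independent $[0,1]$-valued variables and $a\ge0$, then $\mathbb P(Z-\mathbf EZ\ge a)$ and $\mathbb P(\mathbf EZ-Z\ge a)$ are each at most $e^{-2qa^2}$.

*Property 2:* Let $J=\mathbf 1\mathbf 1^\top/N$. Since $W$ is symmetric and stochastic, $\|W^r-J\|_2\le\rho_2^r$ for $r\ge0$, where $0^0=1$.

*Property 3:* For $p\le q$, the averages of the first $p$ and the first $q$ terms of a sequence in $[0,1]$ differ by at most $(q-p)/q$. Indeed, this is the total weight of the added terms.

### B. Proof of Theorem 1

Define

$$m_k(t)=\max_j n_{j,k}(t),\qquad \hat\mu_k(n)=\frac1{Nn}\sum_{j=1}^N\sum_{s=1}^nY_{j,k}(s).$$

The following two statements hold on every sample path.

**Lemma 1:**

*(a) If $m_k(t+1)>m_k(t)$, then arm $k$ is pulled at time $t+1$ by an agent $j$ with $n_{j,k}(t)=m_k(t)$ and $\mathcal A_j(t)=\emptyset$.*

*(b) For all $i,k,t$, we have $m_k(t)-n_{i,k}(t)<2MN$.*

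*Proof:* Under (3), past counts spread along one edge per step and reach every agent within $N-1$ steps. A count grows by at most one per step. Therefore

$$m_k(t)-(N-1)\le\tilde n_{i,k}(t+1)\le m_k(t).\tag{6}$$

(For $t<N-1$ the lower bound is trivial, because $m_k(t)\le t+1$.)

(a) Only an agent $j$ with $n_{j,k}(t)=m_k(t)$ can raise the maximum. By (6), $k\notin\mathcal A_j(t)$, so its pull of arm $k$ is not forced.

(b) The sum of nonnegative terms

$$G(t)=\sum_k\big(m_k(t)-n_{i,k}(t)\big)=\sum_k m_k(t)-(t+M)$$

does not depend on $i$, and $G(0)=0$. If no $m_k$ increases at time $t+1$, then $G(t+1)<G(t)$. Otherwise (a) gives an agent $j$ with $\mathcal A_j(t)=\emptyset$. By (6), this agent has $m_k(t)-n_{j,k}(t)\le2(N-1)$ for every $k$, so

$$G(t+1)\le G(t)+M-1\le 2M(N-1)+M-1<2MN .$$

By induction, $G(t)<2MN$ for all $t$. ∎

**Proposition 1:** *For all $i,k,t$, with $n=n_{i,k}(t)$,*

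$$|\vartheta_{i,k}(t)-\hat\mu_k(n)|\le Hb(n).$$

*Proof:* Drop the index $k$, and regard $\vartheta$ and $\tilde X$ as vectors indexed by the agents. Put $\delta(0)=\tilde X(0)$ and $\delta(s)=\tilde X(s)-\tilde X(s-1)$ for $s\ge1$. Unrolling (2) gives

$$\vartheta(t)-J\tilde X(t)=\sum_{r=0}^t(W^r-J)\,\delta(t-r).\tag{7}$$

We have $|\delta_j(s)|\le1/n_j(s)\le1$, trivially for $s=0$ and by Property 3 for $s\ge1$. By Lemma 1(b),

$$n\le n_j(t-r)+r+2MN-1\le 2MN(r+1)\,n_j(t-r).$$

Hence $|\delta_j(t-r)|\le(r+1)b(n)$, and Property 2 yields

$$\|\vartheta(t)-J\tilde X(t)\|_2\le\sqrt N\,b(n)\sum_{r\ge0}(r+1)\rho_2^r=\tfrac12Hb(n).$$

By Property 3 and Lemma 1(b), each $\tilde X_j(t)$ is within $b(n)$ of the average of $Y_j(1),\dots,Y_j(n)$. Averaging over $j$, every entry of $J\tilde X(t)$ is within $b(n)\le\frac12Hb(n)$ of $\hat\mu(n)$. Adding the two bounds proves the claim. ∎

*Proof of Theorem 1:* For $t\ge K$ we have $\log t\ge72MN^2H^2$. Thus, for every $n\ge1$,

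$$Hb(n)\le H\sqrt{\frac{2MN}{n}}\le\frac16\sqrt{\frac{\log t}{Nn}}.$$

Since $\sqrt{3/2}+1/6<\sqrt2$ and $c\ge1$, it follows that for $t\ge K$,

$$D(t,n_{j,l}(t))\le C_{j,l}(t)\quad\text{for all agents } j \text{ and arms } l.\tag{8}$$

Fix an arm $k$ with $\Delta_k>0$. Call a time $t\ge1$ *bad* if, for some $n\le t+1$, either $\hat\mu_k(n)-\mu_k$ or $\mu_1-\hat\mu_1(n)$ exceeds $\sqrt{3\log t/(2Nn)}$. By Property 1 with $q=Nn$, time $t$ is bad with probability at most $2(t+1)t^{-3}\le4t^{-2}$. The expected number of bad times is thus at most $2\pi^2/3$.

Let $u=\max\{K,\ 8c^2\log T/(N\Delta_k^2)\}$. We claim that every $t<T$ with $m_k(t+1)>m_k(t)>u$ is bad. Such a time satisfies $t\ge K$, because $m_k(t)\le t+1$. Let $j$ be the agent given by Lemma 1(a), for which arm $k$ has the largest index. If $t$ were not bad, Proposition 1 and (8) would give

$$\mu_1\le\vartheta_{j,1}(t)+C_{j,1}(t)\le\vartheta_{j,k}(t)+C_{j,k}(t)\le\mu_k+2C_{j,k}(t).$$

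But $n_{j,k}(t)=m_k(t)>u$ implies $2C_{j,k}(t)<\Delta_k$. This contradiction proves the claim.

The count $m_k$ starts at $1$ and rises in unit steps. At most $u$ of these steps start from a value at most $u$, and all other steps up to time $T$ start at bad times. Therefore

$$\mathbf E\,[n_{i,k}(T)-1]\le\mathbf E\,[m_k(T)-1]\le u+\frac{2\pi^2}{3}.$$

Substituting into (1) gives (5). ∎

### C. Proof of Theorem 3

Now (8) holds for all $t\ge1$ by definition. Let $u$ be the maximum in Theorem 3. Since $u\ge1$, the inequality $m_k(t)>u$ implies $t\ge1$. For $n>u$ and $1\le t<T$,

$$2D(t,n)<\left(\frac{\sqrt3}{2}+\frac18\right)\Delta_k<\Delta_k .$$

The argument following (8) therefore applies with this $u$. ∎

## V. Counterexample

This section proves Theorem 2. For large $N$ the radius (4) is tiny, and agents tend to leave arm 1 just after a zero reward. Their sample means are then biased downward, and averaging over agents does not remove the bias.

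On the complete graph $W=J$. By (2) and (7), $\vartheta_{i,2}(t)=0.49$ at all times, and for $t\ge1$,

$$\vartheta_{i,1}(t)=\frac1N\sum_j\tilde X_{j,1}(t-1)+\tilde X_{i,1}(t)-\tilde X_{i,1}(t-1).\tag{9}$$

We describe a schedule under which the agents act independently, and then show that Dist-UCB follows it with high probability.

### A. A Reference Schedule

An agent's *word* is the binary string of rewards it has received from arm 1 so far. Under the reference schedule, an agent pulls arm 1 at time $t+1$ exactly when its word at time $t$ lies in the set $S_t$ of the table below. It thus pulls arm 1 at most five times after time $0$.

Let $z_i(t)$ be the sample mean of arm 1 for agent $i$ under this schedule, and let $p_t=\mathbf E\,z_i(t)$. The processes $z_i$ are independent and identically distributed, and they are constant from time $6$ on. In analogy with (9), set

$$v_i(0)=z_i(0),\qquad v_i(t)=p_{t-1}+z_i(t)-z_i(t-1)\quad(t\ge1).$$

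| $t$ | $S_t$ | $p_t$ | $v_i(t)$ if the word is in $S_t$ | largest $v_i(t)$ otherwise |
|---|---|---|---|---|
| 0 | {1} | 1/2 | 1 | 0 |
| 1 | {0, 11} | 3/8 | 1/2 | 0 |
| 2 | {01} | 11/24 | 7/8 | 3/8 |
| 3 | {011} | 11/24 | 5/8 | 11/24 |
| 4 | {0111} | 29/64 | 13/24 | 11/24 |
| 5 | {01111} | 9/20 | 161/320 | 29/64 |
| 6 | ∅ | 287/640 | – | 29/60 |
| ≥ 7 | ∅ | 287/640 | – | 287/640 |

To verify the third column, note that a word $w\in S_t$ of length $|w|$ and mean $\bar w$ is held at time $t$ with probability $2^{-|w|}$. Hence

$$p_{t+1}=p_t+\sum_{w\in S_t}2^{-|w|}\,\frac{1/2-\bar w}{|w|+1}.$$

For the last two columns, consider the increment $z_i(t)-z_i(t-1)$. At $t=1$ it is $-1/2$ for the word 10 and zero otherwise. For $2\le t\le6$ it is positive only for the word $01\cdots1$ of length $t$, where it equals $1/(t(t-1))$. For $t\ge7$ it vanishes.

The table shows that

$$v_i(t)\ge0.49+\tfrac1{150}\ \text{ if the word is in }S_t,\qquad v_i(t)\le0.49-\tfrac1{150}\ \text{ otherwise.}\tag{10}$$

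### B. Proof of Theorem 2

Run the schedule and Dist-UCB on the same rewards. Let $E$ be the event that

$$\left|\frac1N\sum_jz_j(t)-p_t\right|<\frac1{300}$$

for $t=0,\dots,6$, and hence for all $t$. By Property 1, $\mathbb P(E)\ge1-14e^{-N/45000}$.

Suppose that $E$ holds and that all agents have followed the schedule through some time $t<T$, as they trivially have for $t=0$. All counts of arm 1 then lie between $1$ and $6$. Since $n_{i,1}(t)+n_{i,2}(t)=t+2$, the counts of either arm differ between agents by at most $5<N$. By (6), no pull at time $t+1$ is forced.

By (9) and the initialization, $|\vartheta_{i,1}(t)-v_i(t)|<1/300$. The assumption on $T$ places both confidence radii in $[0,1/300]$. The index of arm 1 minus that of arm 2 therefore differs from $v_i(t)-0.49$ by less than $1/150$. By (10), every agent follows the schedule at time $t+1$ as well.

By induction, on $E$ every agent pulls arm 2 at least $T-5$ times during times $1,\dots,T$. Since $\Delta_2=1/100$, the theorem follows. ∎

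The example also locates a gap in [5]. The tail bound used there is stated only for arms with at least $\max\{L,(3M+1)N\}$ pulls, but it is applied to arm 1 without checking this condition. On the event $E$, no agent has more than six samples of arm 1 up to time $T$.

## VI. Conclusion

The published regret bound for Dist-UCB has a valid logarithmic term but an invalid constant. A pathwise comparison with a plain average reduces the corrected bound to the UCB1 argument. For the original radius, the worst-case constant lies between $e^{\Omega(N)}$ and $\exp(O(MN^3/(1-\rho_2)^4))$, and its exact order remains open.
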